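# Lower and upper bounds for solving pseudo-monotone variational inequalities with scaled monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**
Multiplying a monotone mapping by a positive function gives a pseudo-monotone mapping. We study how much an unknown factor of this kind, whose values differ by a ratio of at most $\kappa$, slows down the solution of a variational inequality in an infinite-dimensional real Hilbert space. Suppose that the product is $L$-Lipschitz, that a solution lies within distance $D$ of the starting point, and that $L,D,\kappa$ are known. We prove that the smallest residual a deterministic method can guarantee with $N\ge2$ evaluations is, in the worst case over feasible sets,
$$\frac{LD}{N}\sqrt{\min\{N,\,1+\ln\kappa\}},$$
up to a factor of order $\ln^{3/2}(2N)$. Our construction also gives a lower bound for every concave modulus of continuity, once $\kappa$ exceeds a fixed power of $N$. In the Lipschitz case, a new projection-type method improves the rate $N^{-1/2}$ of the method of Thong, Shehu and Iyiola to $N^{-1}$ for every fixed $\kappa$.

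**Keywords** Variational inequality · Pseudo-monotone mapping · Non-Lipschitz mapping · Lower bound · Projection-type method

**Mathematics Subject Classification (2020)** 47J20 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. This paper concerns the cost of solving the *variational inequality problem* (VIP): find $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Many methods for (1) descend from the extragradient method of Korpelevich [7]. Building on Solodov and Tseng [12], Thong, Shehu and Iyiola [14, Algorithm 2] studied the following one.

---
**Algorithm 1**

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in H$.

**Step 1.** Take the first $\lambda_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies
$$\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2.$$

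**Step 2.** Let $x_{n+1}$ be the projection of $x_n$ onto
$$\{x:\langle x_n-y_n-\lambda_n(Ax_n-Ay_n),x-y_n\rangle\le0\}.$$

---

They proved weak convergence when (1) is solvable and $A$ is pseudo-monotone in the sense of Karamardian [6], uniformly continuous and sequentially weakly continuous. For extragradient methods and $\nu$-Hölder pseudo-monotone mappings, Dang and Lan [3] obtained a residual of order $N^{-\nu/2}$ after $N$ steps. For monotone Lipschitz mappings, anchored methods reach the order $N^{-1}$ [2, 15] (see also [4]), and this order is optimal [8].

Both infinite-dimensional test problems in [14], the first of which comes from [11], have the form $A=gM$. Here $M$ is monotone and $g$ is a positive function. The ratio $\kappa=\sup_Cg/\inf_Cg$ equals $5$ in one problem and $e^2$ in the other. A method that evaluates $A$ sees the direction of $M$ but not its length, so the accelerated estimates for monotone mappings do not apply.

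**Question:** How far can Algorithm 1 be improved for mappings $A=gM$, and how does the answer depend on $\kappa$?

We obtain the following results.

- Let $C=H$ be infinite-dimensional, let $\omega$ be a concave modulus of continuity, and let $1\le K\le N$. No deterministic method with $N$ evaluations can guarantee a residual below the order $\omega\big(D\sqrt K/(N\ln 2N)\big)$ when $\ln\kappa\ge1200K\ln2N$ (Theorem 3.1).
- For $L$-Lipschitz mappings and any $C$, a new method that knows $L,D,\kappa$ reaches the order $LD\sqrt{1+\ln\kappa}/N$ once $N$ exceeds a constant multiple of $1+\ln\kappa$ (Theorem 3.2).
- In the Lipschitz case we determine the optimal residual for every $\kappa$, up to a factor of order $\ln^{3/2}(2N)$ (Corollary 3.1). For example, if $\ln\kappa=N^s$ with $0\le s\le1$, the optimal exponent of $N$ is $-1+s/2$.

The closest work we know is that of Rudomanov, Fomin, Gasnikov and Stonyakin [10] on monotone mappings $F$ with $\|F'\|\le L_0+L_1\|F\|$. For these mappings $F/(L_0+L_1\|F\|)$ is Lipschitz. Their lower bound therefore implies that about $(LD/\varepsilon)^{6/5}$ evaluations are needed to reach residual $\varepsilon$ when $\kappa$ is unrestricted. Our result gives every exponent between $1$ and $2$, together with the size of $\ln\kappa$ at which it occurs. Their hard instance, like ours, combines a chain of blocks with decreasing weights, but it is defined through the inverse mapping. The square root of a logarithmic range also appears in their upper bound [10, Proposition 3.3], for a method that observes the monotone mapping itself.

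Section 2 collects definitions and elementary lemmas. Section 3 proves the bounds, Sect. 4 applies them to examples, and Sect. 5 states what remains open.

## 2 Preliminaries

We write $P_C$ for the metric projection, $N_C(x)$ for the normal cone, and $t_+=\max\{t,0\}$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

**Definition 2.1** Let $A:H\to H$.

1. A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The mapping $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$.
2. The mapping $A$ is *$\kappa$-scaled monotone* on $C$ if $Ax=g(x)Mx$ on $C$, where $M:C\to H$ is monotone and $0<g(x)\le\kappa g(y)$ for all $x,y\in C$.
3. The *residual* of $x\in C$ is $\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x))$. Outside $C$ it is $+\infty$.

Every scaled monotone mapping is pseudo-monotone. The residual dominates the quantity $\|x-P_C(x-Ax)\|$ used as a stopping test in [14], and both equal $\|Ax\|$ when $C=H$.

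**Definition 2.2** A *deterministic method* produces points $z_1,z_2,\dots\in H$, where $z_n$ depends only on $Az_1,\dots,Az_{n-1}$ and on the data $C,x_0,D,\omega,\kappa,N$ of Sect. 3. Its output counts as one of these points. Only evaluations of $A$ are counted, and neither $g$ nor $M$ is available.

**Lemma 2.1** *Let $A=gM$ on $C$, with $g>0$ and $M$ monotone.*

i) *If $x=P_C(c-\lambda q)$ with $\lambda>0$, then $(c-x)/\lambda-q+Ax\in Ax+N_C(x)$.*

ii) *If $v\in Ax+N_C(x)$ and $v'\in Ax'+N_C(x')$, then $\langle v/g(x)-v'/g(x'),x-x'\rangle\ge0$. In particular, $\langle v,x^*-x\rangle\le0$ for every solution $x^*$.*

*Proof* Part i) is the characterization of the projection. For ii), note that $v/g(x)\in Mx+N_C(x)$ and that $M+N_C$ is monotone. At a solution we may take $v'=0$. □

**Lemma 2.2** *Let $F:\mathbb R^d\to\mathbb R^d$.*

i) *If finitely many closed sets cover $\mathbb R^d$ and $F$ is Lipschitz on the bounded subsets of each, then $F$ is locally Lipschitz.*

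ii) *Let $F$ be locally Lipschitz. If $\|F'\|\le\ell$ almost everywhere, then $F$ is $\ell$-Lipschitz. If $\langle F'(x)\xi,\xi\rangle\ge0$ for almost all $x$ and all $\xi$, then $F$ is monotone.*

*Proof* For i), move along a segment, each time to its last point in a set that contains the current point and some later one. Each set is used at most once. For ii), mollify $F$ and pass to the limit. □

## 3 Main results

We work under the following conditions, with a given starting point $x_0\in H$.

**Condition 1** The set $C\subset H$ is non-empty, closed and convex.

**Condition 2** The mapping $A:H\to H$ has modulus $\omega$ and is $\kappa$-scaled monotone on $C$.

**Condition 3** Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le D$, where $D>0$.

### 3.1 Lower bound

We join $K$ monotone problems, called blocks, so that they must be solved one after another. Each block costs $m$ evaluations, adds about $m^2$ to the squared distance to the solution, and multiplies $\kappa$ by a power of $mK$. The main difficulty is to keep the direction of the joined mapping Lipschitz, with only a logarithmic constant, while its length varies exponentially in $K$.

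Fix positive integers $m,K$ and put
$$B=20e^{16}mK,\qquad k=2\lceil\log_2B\rceil,\qquad\eta=\frac1{2K}.$$
Then $48\le k\le B$ and $2^{-k}\le B^{-2}\le B^{-1}\le\eta$.

On $\mathbb R^{2m}$ let $R(u_1,\dots,u_{2m})=(0,u_1,\dots,u_{2m-1})$ and
$$J=\tfrac18(I-R),\qquad T=\tfrac1mI+J,\qquad p_i=4e^{16}\sqrt m\,(1+8/m)^{-i}\quad(1\le i\le2m).$$
The mapping $J$ is monotone and $\|J\|\le1/4$. Only the first coordinate of $Tp$ is non-zero, and
$$p_i\ge4\sqrt m,\qquad\|p\|\le6e^{16}m.\tag{2}$$

Define
$$\chi(t)=\begin{cases}t^{k-1},&0\le t\le1,\\ \max\{\min\{t,2t^{1/k}\},\,t/m\},&t\ge1.\end{cases}$$
With $t=\|u\|$ and $G(0)=0$, one block is described by
$$f(u)=\eta+\min\{t^k,t\},\qquad G(u)=k\Big(\chi(t)\frac ut+\min\{1,(t-1)_+\}\,Ju\Big).$$
Both $f$ and $G$ are locally Lipschitz.

**Lemma 3.1** *The following hold, with ii) and iii) valid for almost every $u$.*

i) *$G(u)=\nabla f(u)$ for $t<1$, and $G(u)=kTu$ for $t\ge4m$. Moreover, $\langle G(u),u\rangle\ge k\chi(t)t$ and $\|G(u)\|\le2kf(u)$.*

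ii) *$\|\nabla f(u)\|\le2kf(u)$ and $\|G'(u)\|\le2k\|G(u)\|+4k/B$.*

iii) *For every $\xi$, the number $Q=\langle G'(u)\xi,\xi\rangle$ satisfies $\langle\nabla f(u),\xi\rangle^2\le2f(u)Q$. If $f(u)\le3B$, then also $\langle G(u),\xi\rangle^2\le B^6Q$.*

*Proof* The bound on $\langle G(u),u\rangle$ follows from the monotonicity of $J$.

Let $t<1$. Then $G=\nabla f=kt^{k-2}u$, so $\|G\|=kt^{k-1}$ and $\|G'\|=k(k-1)t^{k-2}$. For $t\ge1/2$ these two numbers are at most $2kt^k$ and $2k\|G\|$. For $t<1/2$ they are at most $2k\eta$ and $4k^22^{-k}\le4k/B$. Finally, $Q\ge k(k-1)t^{k-2}\langle u/t,\xi\rangle^2$, so $\langle\nabla f,\xi\rangle^2\le2t^kQ$. This gives both parts of iii).

Let $t>1$. Inspection of the three branches of $\chi$ shows that
$$1\le\chi(t)\le t,\qquad\frac1{kt}\le\chi'(t)\le1\quad\text{a.e.}$$
For the branch $t/m$, we use that it is active only when $t\ge m$. We have $\chi(t)=t$ on $[1,2]$. For $t\ge4m$ we have $t^{1-1/k}\ge2m$, so $\chi(t)=t/m$ and $G(u)=kTu$. Furthermore,
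$$\|\nabla f\|=1,\qquad k\le\|G\|\le\tfrac54kt,\qquad\|G'\|\le k\big(1+\tfrac12+\tfrac14\big).$$
This proves i) and ii).

For $1<t<2$ we have $Q\ge k(1-\|Ju\|)\|\xi\|^2\ge k\|\xi\|^2/2$. For $t>2$ we have $Q\ge k\min\{\chi',\chi/t\}\|\xi\|^2$. In both cases $\|\xi\|^2\le tQ\le fQ$. Hence $\langle\nabla f,\xi\rangle^2\le fQ$ and $\langle G,\xi\rangle^2\le4k^2f^3Q$, which gives iii). □

Let $X=(\mathbb R^{2m})^K$ and $\bar x=(p,\dots,p)$. By (2), $\|\bar x\|\le6e^{16}m\sqrt K\le B/3$. For $n=jm+i$ with $0\le j<K$ and $0\le i<m$, let $E_n$ be spanned by the first $j$ blocks and the first $i$ coordinates of block $j+1$. Put $E_{mK}=X$.

**Lemma 3.2** *There is a $51k$-Lipschitz, $B^{40K}$-scaled monotone mapping $A_0:X\to X$ such that $A_0\bar x=0$, $\|A_0x\|\le1$ for all $x$, and*
$$x\in E_n,\ n<mK\quad\Longrightarrow\quad A_0x\in E_{n+1},\quad\|A_0x\|=1.\tag{3}$$

*Proof* For $x=(x^1,\dots,x^K)$ let $f_j=f(x^j-p)$, and let $G_j\in X$ have $G(x^j-p)$ in block $j$ and zeros elsewhere. Put
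$$S_0=(\|x\|/B-1)_+^2,\qquad S_j=S_0+f_1+\dots+f_j,\qquad Z_j=\nabla S_0+\sum_{i<j}G_i.$$
We cover $X$ by closed sets according to the index at which these sums pass the value $1$:
$$\Omega_0=\{S_0\ge1\},\qquad\Omega_j=\{S_{j-1}\le1\le S_j\}\ \ (1\le j\le K),\qquad\Omega_{K+1}=\{S_K\le1\}.$$
On $\Omega_j$ with $j\ge1$ we have $\|x\|\le2B$, so every $f_i\le3B$. There we also have $\|x^i-p\|<1$ for $i<j$. Hence $Z_j=\nabla S_{j-1}$ on $\Omega_j$, and its derivative is positive semidefinite.

Let $\tau=B^{-9}$ and, for $\delta\ge0$,
$$\alpha(\delta)=\Big(\frac{\eta^2}{\max\{\delta,\tau\}^2}-1\Big)_+,\qquad\beta(\delta)=\min\{1,(\delta/\tau-1)_+^2\},\qquad\Theta=\alpha(0).$$
On $\Omega_j$ with $1\le j\le K$, put $\delta=1-S_{j-1}\in[0,f_j]$ and
$$W=\alpha(\delta)+\frac{\beta(\delta)f_j}{\delta},\qquad\zeta=\frac{\beta(\delta)}W,\qquad F=Z_j+\zeta G_j,\qquad w=\Theta^{-j}W.$$
Here $\beta(\delta)/\delta$ means $0$ for $\delta\le\tau$. If $\delta\ge2\tau$, then $W\ge\alpha+1$. If $\delta\le2\tau$, then $W\ge\alpha\ge\eta^2/(5\tau^2)$. Consequently
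$$1\le W\le B^{19},\qquad1\le\Theta\le B^{18},\qquad0\le\zeta\le\delta/f_j\le1.\tag{4}$$
On $\Omega_0$ put $F=2x/(B\|x\|)$ and $w=1$. On $\Omega_{K+1}$ put $F=Z_{K+1}$ and $w=\Theta^{-K}$. Finally, let
$$M_0=wF,\qquad\sigma=\frac1{3B},\qquad A_0=\frac F{\max\{\|F\|,\sigma\}}.$$

**Claim 1** The definitions agree on overlaps, and $F$, $M_0$, $A_0$ are locally Lipschitz.

Since $f_i>0$, two of the sets meet only if they are $\Omega_j$ and $\Omega_{j+1}$, and there $S_j=1$. The definition on $\Omega_j$ then gives $F=Z_{j+1}$ and $w=\Theta^{-j}$. For $j\ge1$ this is because $\delta=f_j\ge\eta$, and for $j=0$ it is because $\|x\|=2B$. The definition on $\Omega_{j+1}$ gives the same values, directly if $j=K$ and because $\delta=0$ otherwise. Lemma 2.2 i) now applies.

The derivatives used below exist outside a null set, namely a finite union of boundaries of convex sets.

**Claim 2** $M_0$ is monotone.

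On $\Omega_0$ and on $\Omega_{K+1}$ it is the gradient of a convex function. On $\Omega_j$ with $1\le j\le K$ we have $\Theta^jM_0=WZ_j+\beta G_j$. Fix $\xi\in X$ and put
$$s=\langle Z_j,\xi\rangle,\qquad b=\langle\nabla f_j,\xi\rangle,\qquad h=\langle G_j,\xi\rangle,\qquad Q=\langle G_j'\xi,\xi\rangle.$$
The derivative of $\delta$ along $\xi$ is $-s$. Dropping the non-negative term $W\langle Z_j'\xi,\xi\rangle$, we obtain
$$\Theta^j\langle M_0'\xi,\xi\rangle\ge\beta\Big[\frac{f_js^2}{\delta^2}+\frac{bs}\delta+\frac Q2\Big]+\Big[\frac{\beta Q}2-\beta'sh\Big]+\Big[-\alpha'-\frac{\beta'f_j}\delta\Big]s^2.$$
The first bracket is non-negative because $b^2\le2f_jQ$. If $\delta\notin[\tau,2\tau]$, then $\beta'=0$ and the other two brackets are non-negative as well.

If $\tau<\delta<2\tau$, then $\beta'=2\sqrt\beta/\tau$. Using $h^2\le B^6Q$, we get
$$\beta'|sh|\le\frac{\beta Q}2+\frac{2B^6s^2}{\tau^2},\qquad\frac{\beta'f_j}\delta\le\frac{6B}{\tau^2},\qquad-\alpha'=\frac{2\eta^2}{\delta^3}\ge\frac{B^7}{4\tau^2}.$$
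Since $B^7/4\ge2B^6+6B$, the sum is non-negative. Lemma 2.2 ii) proves the claim.

**Claim 3** $A_0$ is $51k$-Lipschitz.

Consider $\Omega_j$ with $1\le j\le K$. Lemma 3.1 i) gives $\langle F-\nabla S_0,x-\bar x\rangle\ge0$. If $\nabla S_0\ne0$, then $\|x\|\ge3\|\bar x\|$, and therefore $\langle\nabla S_0,x-\bar x\rangle\ge\frac12\|\nabla S_0\|\|x-\bar x\|$. It follows that $\|\nabla S_0\|\le2\|F\|$. Since the blocks are orthogonal, we have
$$\|\nabla S_0\|\le2\|F\|,\qquad\|G_i\|\le3\|F\|\ \ (i<j),\qquad\zeta\|G_j\|\le3\|F\|,\qquad\|Z_j\|\le4\|F\|.\tag{5}$$

Regard $\zeta$ as a function of $(f_j,\delta)$. Then
$$|\partial_f\zeta|=\frac{\zeta^2}\delta\le\frac\zeta{f_j},\qquad\partial_\delta\zeta=\frac{\alpha\beta'-\alpha'\beta}{W^2}+\frac{\zeta^2f_j}{\delta^2}.$$
The second term of $\partial_\delta\zeta$ is at most $1/f_j$ by (4). The first term is non-negative and vanishes for $\delta<\tau$ and for $\delta>\eta$. For $2\tau<\delta<\eta$ it equals $2(\alpha+1)/(\delta W^2)\le2/f_j$. For $\tau<\delta<2\tau$ it is at most $6/(\tau\alpha)\le30\tau/\eta^2\le2/f_j$. Thus $|\partial_\delta\zeta|\le3/f_j$.

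With $s$ and $b$ as in Claim 2,
$$F'\xi=S_0''\xi+\Big(\sum_{i<j}G_i'+\zeta G_j'\Big)\xi+(b\,\partial_f\zeta-s\,\partial_\delta\zeta)G_j.$$
The operator in the middle is block diagonal. Lemma 3.1 and (5) give
$$\|F'\|\le\frac2{B^2}+\Big(6k\|F\|+\frac{4k}B\Big)+6k\|F\|+24k\|F\|\le51k\max\{\|F\|,\sigma\}.$$
The same proof works on $\Omega_{K+1}$, without the terms involving $\zeta$. On $\Omega_0$ we have $\|F'\|\le B^{-2}$. Since $\|A_0'\|\le\|F'\|/\max\{\|F\|,\sigma\}$ almost everywhere, the claim follows.

**Claim 4** $A_0$ is $B^{40K}$-scaled monotone and $A_0\bar x=0$.

We have $A_0=g_0M_0$ with $1/g_0=w\max\{\|F\|,\sigma\}$. Lemma 3.1 i) and (4) give $\|F\|\le2/B+2k\le3B$ and $B^{-18K}\le w\le B^{19}$. So the ratio of any two values of $g_0$ is at most $9B^{18K+21}\le B^{40K}$. At $\bar x$ we have $S_K=1/2$ and $F=Z_{K+1}=0$.

**Claim 5** Property (3) holds.

We first show that $\|F\|\ge\sigma$ on $\Omega_0\cup\dots\cup\Omega_K$. This is clear on $\Omega_0$. On $\Omega_j$ with $1\le j\le K$, writing $t_i=\|x^i-p\|$, we have
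$$S_0+\sum_{i<j}t_i^k+\delta=1-(j-1)\eta\ge\tfrac12+\eta.$$
So one of the following three cases occurs.

- $S_0\ge1/8$. Then $\|\nabla S_0\|=2\sqrt{S_0}/B\ge2\sigma$.
- $t_i^k\ge1/(8K)$ for some $i<j$. Then $\|G_i\|\ge1/(8K)\ge3\sigma$.
- $\delta\ge1/4+\eta$. Then $\zeta=\delta/f_j\ge1/(12B)$, and $f_j\ge\delta$ implies $\chi(t_j)\ge1/4$. Hence $\zeta\|G_j\|\ge k/(48B)\ge3\sigma$.

In each case (5) gives $\|F\|\ge\sigma$.

Now let $x\in E_n$ with $n=jm+i<mK$. The last $m$ coordinates of $x^{j+1}$ vanish, so $\|x^{j+1}-p\|\ge4m$ by (2). Hence $S_{j+1}>1$, $x\in\Omega_0\cup\dots\cup\Omega_{j+1}$, and $\|A_0x\|=1$. The vector $A_0x$ is a linear combination of $x,G_1,\dots,G_{j+1}$. The non-zero block of $G_{j+1}$ is $k(Tx^{j+1}-Tp)$, which is supported on its first $i+1$ coordinates. Thus $A_0x\in E_{n+1}$. □

**Theorem 3.1** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be infinite-dimensional, let $C=H$, and let $\omega$ be any modulus. Let $1\le K\le N$ be integers and $\kappa\ge(2N)^{1200K}$. For every deterministic method there is a sequentially weakly continuous mapping $A$ satisfying Conditions 2 and 3 such that*
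$$\|Az_n\|\ge\frac12\,\omega\Big(\frac{c_0D\sqrt K}{N\ln(2N)}\Big),\qquad n=1,\dots,N.$$

*Proof* We may assume that $x_0=0$. Take $A_0$ from Lemma 3.2 with $m=\lceil N/K\rceil$. Then $N\le mK\le2N$ and $B\le(2N)^{29}$, so $B^{40K}\le\kappa$. Put
$$s=\frac D{\|\bar x\|},\qquad r=\frac s{51k}\gtrsim\frac{D\sqrt K}{N\ln(2N)}.$$
For a linear isometry $U:X\to H$, define $Az=\frac12\omega(r)\,UA_0(U^*z/s)$.

**Claim 1** For every $U$, the mapping $A$ is admissible.

It is a positive multiple of the monotone mapping $UM_0(U^*\cdot/s)$, with ratio at most $\kappa$. It vanishes at $sU\bar x$, a point of norm $D$. It is sequentially weakly continuous because $U^*$ has finite rank. Since $\omega$ is concave and non-decreasing,
$$\|Az-Az'\|\le\omega(r)\min\{1,\|z-z'\|/r\}\le\omega(\|z-z'\|).$$

**Claim 2** One can choose $U$ so that $U^*z_n\in E_{n-1}$ for all $n\le N$.

We use the resisting oracle of Nemirovsky and Yudin [9]. Suppose that $U$ is defined on $E_{n-1}$ and the method has produced $z_n$. Extend $U$ to $E_n$ by mapping $E_n\ominus E_{n-1}$ isometrically into the orthogonal complement of $UE_{n-1}$ and $z_1,\dots,z_n$. After step $N$, extend $U$ to $X$ in the same way.

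All directions added at step $n$ or later are orthogonal to $z_n$. Hence $U^*z_n$ lies in $E_{n-1}$ and is determined by $U|_{E_{n-1}}$. By (3), the value $Az_n$ is determined by $U|_{E_n}$. It can therefore be given to the method before $z_{n+1}$ is chosen, and the construction is consistent.

For this $U$, (3) gives $\|Az_n\|=\omega(r)/2$ for all $n\le N$. □

*Remark 3.1* These mappings satisfy all the hypotheses of the weak convergence theorem in [14], and both $g$ and $M$ are continuous.

### 3.2 Upper bound

We first record what Algorithm 1 guarantees. The argument is standard (compare [3]) and makes no use of $\kappa$.

**Lemma 3.3** *Assume that Conditions 1–3 hold. Run Algorithm 1 from $x_1=x_0$ with $\gamma=\mu r/\omega(r)$, where $r=2D/((1-\mu)\sqrt N)$. Then one of the first $2N$ points at which $A$ is evaluated has residual at most $(1+1/\mu)\omega(r)$.*

*Proof* Let $y=P_C(x_n-\gamma Ax_n)$ be the first trial point of iteration $n$. Put $s=\|x_n-y\|$ and $d=x_n-y-\gamma(Ax_n-Ay)$. By Lemma 2.1, $d/\gamma\in Ay+N_C(y)$. If $s\le r$, then $\operatorname{res}(y)\le r/\gamma+\omega(r)$, as required.

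If $s>r$, concavity gives $\gamma\omega(s)\le\mu s$. The trial point is then accepted, and
$$\|x_{n+1}-x_n\|=\frac{\langle d,x_n-y\rangle}{\|d\|}\ge\frac{(1-\mu)s}2>\frac D{\sqrt N}.$$
The half-space in Step 2 contains $x^*$, so $\|x_n-x^*\|^2$ decreases by more than $D^2/N$. This cannot happen $N$ times. □

Now let $\omega(t)=Lt$ and put $\Lambda=1+\ln\kappa$. The next method pulls the iterate towards an anchor, as the viscosity scheme in [14] does, and applies the half-space projection of Algorithm 1 to the anchor. Moving anchors were used for monotone problems in [1, 10, 13]. Here both the pull and the motion of the anchor are governed by distances, which the unknown factor does not distort.

---
**Algorithm 2**

**Initialization:** Put $\rho=D/\sqrt\Lambda$, $t_1=\rho/64$, $\gamma=1/(32L)$ and
$$a_1=x_1=P_C(x_0-Ax_0/L),\qquad v_1=L(x_0-x_1)-Ax_0+Ax_1.$$

**Iterative Steps:** Stop if $v_n=0$. Otherwise put $\hat v_n=v_n/\|v_n\|$ and proceed as follows.

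**Step 1.** Compute
$$c_n=x_n+\frac{t_n}\rho(a_n-x_n),\qquad y_n=c_n-t_n\hat v_n.$$

**Step 2.** Let $\lambda_n$ be the largest $\lambda\in(0,\gamma]$ with $\|c_n-P_C(c_n-\lambda Ay_n)\|\le t_n$. Compute
$$x_{n+1}=P_C(c_n-\lambda_nAy_n),\qquad v_{n+1}=\frac{c_n-x_{n+1}}{\lambda_n}-Ay_n+Ax_{n+1}.$$

**Step 3.** Put $t_{n+1}=t_n/2$ if $\lambda_n=\gamma$, and $t_{n+1}=t_n$ otherwise. If $\|x_{n+1}-a_n\|>\rho/2-2t_{n+1}$, let $a_{n+1}$ be the projection of $a_n$ onto
$$C_n=\{x:\langle v_{n+1},x-x_{n+1}\rangle\le0\}.$$
Otherwise put $a_{n+1}=a_n$.

---

*Remark 3.2* Each iteration evaluates $A$ twice. The scalar search in Step 2 involves only $P_C$, and for $C=H$ it gives $\lambda_n=\min\{\gamma,t_n/\|Ay_n\|\}$. By Lemma 2.1, $v_n\in Ax_n+N_C(x_n)$, so $\operatorname{res}(x_n)\le\|v_n\|$ and $x^*\in C_n$.

In the next two lemmas, Conditions 1–3 hold with $\omega(t)=Lt$. We write
$$\theta_n=\frac{t_n}\rho\le\frac1{64},\qquad u_n=\frac{x_n-a_n}\rho,\qquad u_n'=\frac{x_{n+1}-a_n}\rho,\qquad d_n=\frac{c_n-x_{n+1}}{t_n}.$$
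Then
$$u_n'=(1-\theta_n)u_n-\theta_nd_n,\qquad x_n-x_{n+1}=t_n(u_n+d_n).\tag{6}$$

**Lemma 3.4** *Algorithm 2 is well defined, and $\|u_n\|\le\frac12-2\theta_n$, $\|u_n'\|\le\frac12$ and $\|x_n-x^*\|\le3D$. The anchor moves at most $256\Lambda$ times, and $\langle\hat v_{n+1},u_{n+1}\rangle=0$ after each move. If $\lambda_n=\gamma$, then $\|v_{n+1}\|\le34Lt_n$. If $\lambda_n<\gamma$, then*
$$\|d_n\|=1,\qquad\|v_{n+1}\|\ge30Lt_n,\qquad\|\hat v_{n+1}-d_n\|\le\tfrac1{16}\|\hat v_n-d_n\|\le\tfrac18.\tag{7}$$

*Proof* We have $u_1=0$. Assume that $\|u_n\|\le\frac12-2\theta_n$. Then $\operatorname{dist}(c_n,C)\le\|c_n-x_n\|<t_n$. By continuity, $\lambda_n$ exists and $\|d_n\|\le1$, with equality if $\lambda_n<\gamma$. By (6), $\|u_n'\|\le\frac12-\theta_n$. Since $x_{n+1}-y_n=t_n(\hat v_n-d_n)$, Lipschitz continuity gives
$$\Big\|\frac{\lambda_n}{t_n}v_{n+1}-d_n\Big\|\le\frac1{32}\|\hat v_n-d_n\|\le\frac1{16}.$$
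This yields both bounds on $\|v_{n+1}\|$. It also yields the last part of (7), because $\big\|z/\|z\|-d\big\|\le2\|z-d\|$ for every $z\neq0$ and every unit vector $d$.

If the anchor stays, the bound on $u_{n+1}$ is exactly the test in Step 3. This is always the case when $\lambda_n=\gamma$, since then $\theta_n=2\theta_{n+1}$.

In the remaining case, $\lambda_n<\gamma$ and $\|u_n'\|>\frac12-2\theta_n\ge\max\{\|u_n\|,\frac{15}{32}\}$. Taking the inner product of the first identity in (6) with $u_n'$ gives $-\langle d_n,u_n'\rangle\ge\|u_n'\|^2>\frac3{16}$. By (7), $-\langle\hat v_{n+1},u_n'\rangle\ge\frac18$. So the anchor moves by at least $\rho/8$, and $u_{n+1}$ is the component of $u_n'$ orthogonal to $\hat v_{n+1}$. Hence
$$\|u_{n+1}\|^2\le\big(\tfrac12-\theta_n\big)^2-\tfrac1{64}\le\big(\tfrac12-2\theta_n\big)^2,$$
which completes the induction.

Since $x^*=P_C(x^*-Ax^*/L)$, we have $\|a_1-x^*\|\le2D$. Each move decreases $\|a_n-x^*\|^2$ by at least $\rho^2/64$. There are therefore at most $256\Lambda$ moves, and $\|x_n-x^*\|\le2D+\rho/2\le3D$. □

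Define
$$w_n=\frac{\|v_n\|}{g(x_n)},\qquad\phi_n=1+\langle\hat v_n,u_n\rangle\in[\tfrac12,\tfrac32].$$
The method cannot observe $w_n$. The number $\rho w_n\phi_n$ is a gap function for $M+N_C$ on the ball with centre $a_n$ and radius $\rho$. Its decay is a discrete counterpart of the Lyapunov argument for best response dynamics in [5].

**Lemma 3.5** *Let $\lambda_n<\gamma$. If the anchor stays, then $w_{n+1}\phi_{n+1}\le(1-\theta_n)w_n\phi_n$. If it moves, the same holds with an extra factor $2$ on the right.*

*Proof* By Lemma 2.1 ii) and (6),
$$w_{n+1}\langle\hat v_{n+1},u_n+d_n\rangle\le w_n\langle\hat v_n,u_n+d_n\rangle.$$
Put $\phi'=1+\langle\hat v_{n+1},u_n'\rangle\in[\frac12,\frac32]$, $q=\frac12\|\hat v_n-d_n\|^2$ and $q'=\frac12\|\hat v_{n+1}-d_n\|^2$. Since $u_n'+d_n=(1-\theta_n)(u_n+d_n)$ and $\|d_n\|=1$, the inequality becomes
$$w_{n+1}\phi'\Big(1-\frac{q'}{\phi'}\Big)\le(1-\theta_n)w_n\phi_n\Big(1-\frac q{\phi_n}\Big).$$
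By (7), $q'\le q/256\le1/128$. Thus $q'/\phi'\le q/\phi_n$ and $q'/\phi'<1$, and it follows that $w_{n+1}\phi'\le(1-\theta_n)w_n\phi_n$. If the anchor stays, then $\phi_{n+1}=\phi'$. If it moves, then $\phi_{n+1}=1\le2\phi'$. □

**Theorem 3.2** *Assume that Conditions 1–3 hold with $\omega(t)=Lt$. For every integer $N\ge25000\Lambda$, Algorithm 2 finds within $N$ iterations a point $x_n$ with*
$$\operatorname{res}(x_n)\le\|v_n\|\le25000\,\frac{LD\sqrt{1+\ln\kappa}}N.$$
*The bound $g(x)\le\kappa g(y)$ is needed only for points of $C$ within distance $3D$ of $x^*$.*

*Proof* We may assume that the method does not stop. Call the set of indices $n$ with $t_n=t$ the *stage* $t$.

**Claim 1** Stage $t$ has at most $183\Lambda\rho/t$ indices.

Let $i$ be its first index. If $i=1$, then $\|v_i\|\le2L\|x_0-x_1\|\le6LD=384\sqrt\Lambda Lt$. If $i>1$, then $\|v_i\|\le68Lt$ by Lemma 3.4. For any $n>i$ in the stage, Lemmas 3.4 and 3.5 give
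$$30Lt\le\|v_n\|\le3\kappa\,2^{256\Lambda}e^{-(n-i)t/\rho}\cdot384\sqrt\Lambda Lt.$$
Taking logarithms, we get $(n-i)t/\rho\le182\Lambda$, and the claim follows.

**Claim 2** The stated bound holds.

Summing over the stages shows that stage $t$ is completed within $366\sqrt\Lambda D/t$ iterations. Its last iteration produces $\|v_{n+1}\|\le34Lt$. The number $t_*=366\sqrt\Lambda D/N$ is at most $t_1$, so some stage has $t_*\le t<2t_*$. This stage is completed within $N$ iterations, and $34Lt\le68Lt_*\le25000LD\sqrt\Lambda/N$. □

For $\omega(t)=Lt$, let $\mathcal E_C(N,\kappa)$ be the infimum, over deterministic methods, of the supremum of $\min_{n\le N}\operatorname{res}(z_n)$ over all mappings satisfying Conditions 2 and 3.

**Corollary 3.1** *Let $H$ be infinite-dimensional, $N\ge2$ and $\kappa\ge1$. Then*
$$\frac{LD\sqrt{\min\{N,\Lambda\}}}{N\ln^{3/2}(2N)}\ \lesssim\ \mathcal E_H(N,\kappa)\ \le\ \sup_C\mathcal E_C(N,\kappa)\ \lesssim\ \frac{LD\sqrt{\min\{N,\Lambda\}}}N.$$

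*Proof* If $N\ge60000\Lambda$, the upper bound follows from Theorem 3.2 with $\lfloor N/2\rfloor-1$ iterations. Otherwise it follows from Lemma 3.3 with $\mu=1/2$ and $\lfloor N/2\rfloor$ iterations.

If $\ln\kappa\ge1200\ln(2N)$, the lower bound follows from Theorem 3.1 with
$$K=\min\Big\{N,\Big\lfloor\frac{\ln\kappa}{1200\ln(2N)}\Big\rfloor\Big\}\gtrsim\frac{\min\{N,\Lambda\}}{\ln(2N)}.$$

Otherwise $\Lambda\lesssim\ln(2N)$, and the classical bound $LD/(2N)$ for monotone mappings suffices (compare [8]). We recall its proof. On $\mathbb R^N$, with $R$ the shift, the mapping $A_0x=\frac12(x-Rx-(1,0,\dots,0))$ is monotone and $1$-Lipschitz, and it vanishes at $(1,\dots,1)$. If $x$ is supported on the first $n<N$ coordinates, then $A_0x$ is supported on the first $n+1$. Its coordinates sum to $-\frac12$, so $\|A_0x\|\ge1/(2\sqrt N)$. Now apply the argument of Claim 2 in Theorem 3.1 to $Az=Ls\,UA_0(U^*z/s)$ with $s=D/\sqrt N$. □

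## 4 Illustrations

The examples in this section are analytical.

*Example 4.1* In Examples 4.3 and 4.4 of [14], $H=L^2([0,1])$, $C$ is the ball of radius $2$, and $M$ is the Volterra operator. The factors are $g(u)=1/(1+\|u\|^2)$ and $g(u)=e^{-\|u\|}$. In both cases $u\mapsto g(u)u$ is Lipschitz on $H$, and hence so is $A$. Theorem 3.2 applies with $\Lambda\le3$ and gives a residual of order $LD/N$. The same guarantee holds for every $L$-Lipschitz product of one of these factors with a monotone mapping.

*Example 4.2* With the parameters of Lemma 3.3, Algorithm 1 does not benefit from a small $\kappa$. Let $C=H=\mathbb R^2$ and $\|x_1\|=D$, and let $A$ be $L/\sqrt N$ times the rotation by a right angle, so that $\kappa=1$. The step $\gamma=\mu/L$ is always accepted, and $x_{n+1}$ is the projection of $x_n$ onto the line through $0$ and $y_n$. Hence $\|x_{n+1}\|^2=\|x_n\|^2/(1+\mu^2/N)$ and
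$$\|Ay_n\|\ge\|Ax_n\|\ge\frac{LD}{\sqrt{eN}},\qquad n\le N.$$

*Example 4.3* Let $C=H$ and $A=gM$, where $M$ is monotone and $L$-Lipschitz with a zero $x^*$ within distance $D$ of $x_0$. Let $g$ be an arbitrary positive function, so that $A$ need not be Lipschitz or even continuous. For $0<\varepsilon\le LD$, run Algorithm 2 with $\kappa=3LD/\varepsilon$ and with $\varepsilon Ax/\|Ax\|$ in place of $Ax$.

Until a point with $\|Mx\|<\varepsilon$ is evaluated, this run coincides with the run for the $L$-Lipschitz mapping $\varepsilon M/\max\{\varepsilon,\|M\|\}$, and $\|v_n\|=\varepsilon$. The scalar factor of that mapping lies in $[1/\kappa,1]$ within distance $3D$ of $x^*$. By Theorem 3.2, a point with $\|Mx\|<\varepsilon$ occurs among the first
$$O\Big(\frac{LD}\varepsilon\sqrt{\ln\frac{3LD}\varepsilon}\Big)$$
evaluations, although the method need not know which one it is.

## 5 Conclusions

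For Lipschitz mappings $A=gM$ in infinite dimensions, the unknown factor multiplies the optimal deterministic residual $LD/N$ by $\sqrt{\min\{N,1+\ln\kappa\}}$, up to a factor of order $\ln^{3/2}(2N)$. The rate $N^{-1/2}$ of Algorithm 1 can thus be improved by a power of $N$ exactly when $\ln\kappa=O(N^s)$ for some $s<1$.

The lower bound holds for every modulus. At the endpoint $K=N$ it matches Lemma 3.3 up to a logarithm. For non-Lipschitz moduli and smaller $K$, we have not proved a matching upper bound. We also leave open the removal of the logarithmic gap and the extension of the lower bound to randomized methods.

## References

1. Alcala, J.K., Chow, Y.T., Sunkula, M.: Moving anchor extragradient methods for smooth structured minimax problems. arXiv:2308.12359 (2023)
2. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: International Conference on Machine Learning (2024)
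3. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
4. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)
5. Hofbauer, J., Sandholm, W.H.: Stable games and their dynamics. J. Econ. Theory **144**, 1665–1693 (2009)
6. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
7. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
8. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
9. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
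10. Rudomanov, M., Fomin, I., Gasnikov, A.V., Stonyakin, F.S.: Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296 (2026)
11. Shehu, Y., Dong, Q.L., Jiang, D.: Single projection method for pseudo-monotone variational inequality in Hilbert spaces. Optimization **68**, 385–409 (2019)
12. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
13. Sun, D., Zhang, L., Zhao, W.: Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585 (2026)
14. Thong, D.V., Shehu, Y., Iyiola, O.S.: Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings. Numer. Algorithms **84**, 795–823 (2020)
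15. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: International Conference on Machine Learning (2021)
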